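\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Exact switching linear regression and $k$-means clustering in linear time on noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies the time needed to compute the exact least squares estimate of a switching linear model. For $n$ modes in dimension $d$, the known exact algorithms are polynomial in the number $N$ of data, with a degree that grows with $n$ and $d$. We show that the degree drops to one as soon as the data contain Gaussian noise. For an arbitrary input--output record of magnitude at most $R\sigma$, perturbed by noise of standard deviation $\sigma$, a global minimizer is found with probability $1-\delta$ in $O(d^2N)+((R+2)\log(2N)/\delta)^{c(n,d)}$ operations. The first term is the cost of a single linear least squares fit. The modes need not be separated or identifiable, and the regressors may contain lagged outputs. The same bound holds for exact $k$-means clustering. The proof rests on an isolation property of near-minimizers that holds at all small scales. The algorithm does not certify its output, and we show that the existing branch-and-bound method, which does, can need $N^{(d-1)/4-o(1)}$ boxes on such data.
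\end{abstract}

\section{Introduction}

The paper deals with the basic optimization problem of hybrid system identification \cite{Paoletti}: fitting $n$ linear models in dimension $d$ to $N$ data points, each point being charged the smallest of its $n$ squared errors. We also consider its counterpart for constant models, the $k$-means problem with $k=n$ centers. In both cases the goal is an \emph{exact global} minimizer, when the data are numerous and $n$ and $d$ are small.

Switching regression is NP-hard, and it can be solved exactly in time polynomial in $N$ with a degree depending on $n$ and $d$ \cite{Lauer16}. For $k$-means, the classical bound is $N^{O(nd)}$ \cite{Inaba}, and a recent improvement in the plane still has an exponent that grows with $n$ \cite{Plane}. For the related problem of clustering by lines, such a growth cannot be avoided in the worst case unless FPT${}={}$W[1] \cite{Bentert}. Yet Lauer \cite{Lauer18} observed that a branch-and-bound search over the model parameters scales very well with $N$ on noisy data, and asked for the average time complexity under a distribution of the data or of the noise. The available efficient methods answer other questions. They give approximate solutions \cite{KSS}, local minimizers \cite{AMR}, or estimates of the parameters of a well-specified mixture \cite{LiLiang}.

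\paragraph*{Contribution}
We prove that, for fixed $n$ and $d$, both problems can be solved exactly in linear time with high probability. This holds in the smoothed model of Spielman and Teng \cite{ST}, in which an adversary chooses the data and Gaussian noise is then added. It also holds for switched ARX systems driven by Gaussian inputs and noise, under arbitrary switching. We know of no earlier exact algorithm for either problem whose exponent of $N$ on such data is bounded independently of $n$ and $d$.

The difficulty is that the expected cost can have a continuum of minimizers, for instance when too many modes are fitted. The location of the global minimizer is then decided by the fluctuations of the noise. Two ingredients handle this: i) the cost on a box of side $h$ can be quickly predicted to within about $\sqrt N h^{3/2}$, and ii) whatever the expected cost looks like, only polylogarithmically many boxes come that close to the optimum.

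The search over boxes and the separate treatment of the points with constant classification come from \cite{Lauer18}. The second ingredient is a multiscale relative of the isolation lemmas of \cite{MVV,BV}, which bound the gap between the two best solutions, and of the scarcity of near-optimal points used in \cite{GVM} to optimize a Brownian path. Its proof borrows the idea of comparing a random optimization problem with a slightly resampled copy, familiar from the study of Gaussian fields \cite{Chatterjee}.

\paragraph*{Paper organization}
The algorithm and the noise model are given in Sect.~\ref{sec:general}. Switching regression is treated in Sect.~\ref{sec:sw}, which ends with the main result, Theorem~\ref{thm:sw}, and $k$-means in Sect.~\ref{sec:km}. Section~\ref{sec:bb} proves a lower bound for the method of \cite{Lauer18}, and Sect.~\ref{sec:end} lists the remaining questions.

\paragraph*{Notation}
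Bold symbols stand for vectors and matrices. We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean or $L^2$ norm. For an affine function $f$, $\|f\|$ is the largest absolute value of its coefficients, including the constant term. Logarithms are in base 2. Constants in $O(\cdot)$ may depend on $n$ and $d$, except in $O(d^2N)$, where the constant is absolute. An operation is an arithmetic operation, comparison, square root or integer part of real numbers, a memory access, or the draw of a random index.

\section{General approach}
\label{sec:general}

Both problems ask for a minimizer over $\g w=(\g w_1,\dots,\g w_n)\in\R^{nd}$, with $n\ge2$, of
\begin{equation}\label{eq:J}
J(\g w)=\sum_{i=1}^N\min_{1\le j\le n}\ell(\g w_j,\g z_i),
\end{equation}
where $\g z_i\in\R^p$ and $\ell$ is a squared error. Let $J^*$ be the minimum and $\X(\g w)=J(\g w)-J^*$ the excess cost. The \emph{label} $q(\g w,\g z)$ is the smallest $j$ that minimizes $\ell(\g w_j,\g z)$. Freezing the labels at a reference vector $\g c$ gives a quadratic function $J_{\g c}$, and
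\begin{equation}\label{eq:frozen}
J(\g w)=J_{\g c}(\g w)-\sum_{i=1}^N g(\g c,\g w,\g z_i),\qquad
J_{\g c}(\g w)=\sum_{i=1}^N\ell(\g w_{q(\g c,\g z_i)},\g z_i),
\end{equation}
where $g(\g c,\g w,\g z)=\ell(\g w_{q(\g c,\g z)},\g z)-\min_j\ell(\g w_j,\g z)\ge0$ is the gain obtained by relabeling $\g z$.

In a box of side $h$ centered at $\g c$, about $Nh$ points can change label, and each gains about $h$. Bounding these gains one by one leaves an error of order $Nh^2$. We instead replace their sum by an estimate of its expectation. The minimum of the resulting function over the box is its \emph{score}, and Algorithm~\ref{alg} keeps the $K$ best boxes at each scale. The region $W$, the initial side $h_0$, the score and $K$ are specified in Sect.~\ref{sec:sw}.

\begin{algorithm}
\caption{Multiscale search.\label{alg}}
\begin{algorithmic}
\REQUIRE The data $\g z_1,\dots,\g z_N$ and the numbers $\sigma$, $R$, $\delta$.
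\STATE Sort the data into a grid and estimate their density.
\STATE Set $h\leftarrow h_0$ and let $\mathcal B$ be the list of closed dyadic cubes of side $h$ contained in $W$.
\WHILE{$h\ge 2/N$}
\STATE {\bf Split} each box of $\mathcal B$ into $2^{nd}$ cubes and set $h\leftarrow h/2$.
\STATE {\bf Compute the scores} of these cubes and keep in $\mathcal B$ only the $K$ lowest.
\ENDWHILE
\STATE {\bf Enumerate} the labelings of the data produced by the vectors in the boxes of $\mathcal B$.
\STATE For each labeling, solve the corresponding least squares problem over $\R^{nd}$.
\RETURN The solution with the smallest least squares cost.
\end{algorithmic}
\end{algorithm}

We use one result of real algebraic geometry \cite[Chap.~13]{BPR}: for a fixed number of variables, $k$ polynomials of degree at most $m$ realize $(2km)^{O(1)}$ sign patterns, which can be listed in $(2km)^{O(1)}$ operations. Applied to the differences $\ell(\g w_j,\g z_i)-\ell(\g w_{j'},\g z_i)$, it lists all the labelings and thus minimizes $J$ in $(2N)^{O(1)}$ operations.

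\subsection{Noise model}

To allow lagged regressors, we read the data points from a common record.

\begin{assumption}\label{ass:noise}
The record is $\g s=\bar{\g s}+\sigma\g\xi\in\R^M$, where $\g\xi$ is standard Gaussian, $\sigma>0$, and $\bar{\g s}$ is any deterministic vector with $\|\bar{\g s}\|\le R\sigma$. The point $\g z_i$ lists the entries of $\g s$ in a fixed \emph{window} $S_i$ of $p\le d+1$ distinct indexes. Each index lies in at least one and at most $d+1$ windows.
\end{assumption}

We rescale the record so that $\sigma=1$. For $\delta\in(0,1)$, set
\[
\Lambda=C_0(R+2)\log(2N)/\delta,
\]
with $C_0=C_0(n,d)$ large enough. We write $X\lesssim Y$, or $Y\gtrsim X$, if $X\le\Lambda^CY$ for an exponent $C$ that depends only on $n$ and $d$. We can assume that $N$ exceeds any fixed power of $\Lambda$, since otherwise the complete enumeration above takes $\lesssim1$ operations and is used instead.

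From now on we condition on $\|\g\xi\|\le\Lambda$, which fails with probability at most $2Me^{-\Lambda^2/2}\le1/\Lambda$. The entries $s_t$ remain independent and have densities bounded by 1. The data points lie in $\Omega=[-2\Lambda,2\Lambda]^p$, even after their entries are moved by at most 1.

An event is called \emph{likely} if it fails with probability $O(1/\Lambda)$. By Markov's inequality, if $O(\log N)$ nonnegative random variables satisfy $\E X_k\lesssim Y_k$, then it is likely that $X_k\lesssim Y_k$ for all $k$.

\subsection{Uniform deviations}

The next bound is a standard one, stated here for locally dependent terms.

\begin{lemma}\label{lem:dev}
Let $\varphi_1,\dots,\varphi_m$, with $m=O(N)$, be random functions on a set $\Theta\subset\R^{O(1)}$. Assume that each depends on $O(1)$ entries of $\g s$, that each entry affects $O(1)$ of them, and that, given $\g s$, each is a semialgebraic function of complexity $O(1)$. If $|\varphi_i|\le b$ and $\sum_i\E\varphi_i^2\le v$ on $\Theta$, then
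\[
\E\sup_\Theta\Big|\sum_i(\varphi_i-\E\varphi_i)\Big|\lesssim\sqrt v+b.
\]
In particular, $\E\sup_\Theta\sum_i\varphi_i\lesssim v+1$ if the $\varphi_i$ are indicators.
\end{lemma}
\begin{proof}
The terms split into $O(1)$ groups of independent terms, so we can assume independence. Let $\mathcal R=\E\sup_\Theta|\sum_i\epsilon_i\varphi_i|$, with independent random signs $\epsilon_i$. Symmetrization bounds the left-hand side by $2\mathcal R$, and together with the contraction principle it gives $\E\sup_\Theta\sum_i\varphi_i^2\le v+8b\mathcal R$ \cite[Chap.~11]{BLM}.

Given $\g s$, round each $\varphi_i$ toward zero to a multiple of $b/m$. The rounded vector is determined by the signs of $O(N^2)$ polynomials of bounded degree, so it takes $N^{O(1)}$ values on $\Theta$. The maximal inequality for finitely many sub-Gaussian variables yields $\mathcal R\le b+O(\sqrt{(v+8b\mathcal R)\log N})$. Hence $\mathcal R\lesssim\sqrt v+b$.
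\end{proof}

\begin{lemma}\label{lem:slab}
For an affine function $f$ with $\|f\|\ge1$ and $\tau>0$, the slab $\{\g z\in\Omega:|f(\g z)|\le\tau\}$ has volume $\lesssim\tau$ and contains $\g z_i$ with probability $\lesssim\tau$. It is likely that every such slab with $\tau\ge1/N$ contains $\lesssim N\tau$ data points.
\end{lemma}
\begin{proof}
We can take $\|f\|=1$ and $\tau<1/2$. If the coefficient of some variable is at least $1/(4p\Lambda)$ in absolute value, integrate over that variable first. Otherwise $|f|\ge1/2$ on $\Omega$ and the slab is empty. For the last claim, apply Lemma~\ref{lem:dev} to the indicators of the slabs, for each power of two $\tau\in[1/N,1]$.
\end{proof}

\section{Switching linear regression}
\label{sec:sw}

In this section, $\ell(\g w_j,\g z)=(y-\g w_j^T\g x)^2$, with the following data.

\begin{assumption}\label{ass:causal}
The output $y_i$ is the last entry of $\g z_i$. The regressor $\g x_i\in\R^d$ consists of the other entries, followed by a constant 1 if the models are affine. The index of $y_i$ belongs to none of the windows $S_1,\dots,S_{i-1}$.
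\end{assumption}

This covers independently perturbed pairs $(\g x_i,y_i)$, as well as ARX regressors built from noisy measurements of the inputs and outputs of any system.

\subsection{Search region}

We first show that all the modes of a good model are bounded, distinct and well populated.

\begin{lemma}\label{lem:region}
There is a number $2\le A\lesssim1$ for which the following is likely. Every $\g w$ with $\X(\g w)\le N/A$ satisfies $\|\g w\|\le A/2$ and $\|\g w_j-\g w_k\|\ge3/A$ for $j\ne k$, and the eigenvalues of the Hessian of $J_{\g w}$ are at least $N/A$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:slab}, if a set $I$ contains $\gtrsim N$ indexes, then any two affine functions of norm at least 1 are both $\gtrsim1$ in absolute value on half of the points of $I$. In particular, the eigenvalues of $\sum_{i\in I}\g x_i\g x_i^T$ are $\gtrsim N$.

Take any model with $n-1$ modes. Let $I$ be its largest class and $e_i$ the errors on $I$. Replace the parameter vector of this class by the two vectors obtained by adding $\pm t$ to its first entry. The cost on $I$ becomes at most $\sum_{i\in I}(|e_i|-t|x_{i,1}|)^2$, and the best $t$ lowers it by
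\[
\Big(\sum_{i\in I}|e_i x_{i,1}|\Big)^2\Big/\sum_{i\in I}x_{i,1}^2\gtrsim N.
\]
Thus every model with $n-1$ modes costs at least $J^*+2a_0N$, for some $a_0\gtrsim1$ with $a_0\le1$.

Now let $\X(\g w)\le a_0N$. Deleting any mode of $\g w$ raises the cost by at least $a_0N$. Since $J(\g w)\le J(\g 0)+N\lesssim N$, the eigenvalue bound shows that a class with $\gtrsim N$ points has a parameter vector of norm $\lesssim1$. This applies to the largest class. Moving another class $I_j$ to that mode costs $\lesssim|I_j|$, so $|I_j|\gtrsim N$ for all $j$. This bounds $\|\g w\|$ and the Hessian. Finally, moving $I_j$ to mode $k$ costs $\lesssim N\|\g w_j-\g w_k\|$, so $\|\g w_j-\g w_k\|\gtrsim1$.
\end{proof}

We set
\[
W=\{\g w:\|\g w\|\le A,\ \|\g w_j-\g w_k\|\ge1/A\text{ for all }j\ne k\}
\]
and let $h_0$ be the largest power of two not exceeding $1/A$. By Lemma~\ref{lem:region}, it is likely that every global minimizer lies in one of the initial boxes.

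As in \cite{Lauer16}, we factor $\ell(\g w_j,\g z)-\ell(\g w_k,\g z)=f^+_{jk}f^-_{jk}$, with the \emph{boundary functions}
\[
f^+_{jk}=2y-(\g w_j+\g w_k)^T\g x,\qquad f^-_{jk}=(\g w_k-\g w_j)^T\g x,\qquad j\ne k.
\]
Their signs determine the label. For $\g w\in W$ they are affine in $\g z$, with norm at least $1/A$. We say that $\g z$ is \emph{$\tau$-critical} for $\g w$ if one of them is at most $\tau$ in absolute value. By Lemma~\ref{lem:slab}, a data point is $\tau$-critical with probability $\lesssim\tau$, and it is likely that
\begin{equation}\label{eq:critical}
|\{i:\g z_i\text{ is $\tau$-critical for }\g w\}|\lesssim N\tau\qquad\text{for all }\g w\in W,\ \tau\ge1/N.
\end{equation}
Let $1\le L\lesssim1$ be a Lipschitz constant of the boundary functions on $[-A,A]^{nd}\times\Omega$. If $\g z$ is not $L\tau$-critical for $\g w$, then $q(\g w',\g z')=q(\g w,\g z)$ whenever $\|\g w'-\g w\|+\|\g z'-\g z\|\le\tau$ in this domain. Moreover, $g(\g c,\g c,\g z)=0$ and $g$ is Lipschitz in its second argument. Hence, for $\g c,\g w\in W$ with $\|\g w-\g c\|\le h$,
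\begin{equation}\label{eq:gain}
g(\g c,\g w,\g z)\lesssim h,\qquad g(\g c,\g w,\g z)=0\ \text{ unless $\g z$ is $Lh$-critical for $\g c$}.
\end{equation}

\subsection{Scores}

Let $\mu$ be the sum of the densities of $\g z_1,\dots,\g z_N$. It is unknown, but the noise makes it very smooth. Put $\nu=\lceil\Lambda^3\rceil$ and let $(\psi_\alpha)$ be the orthonormal tensor Legendre basis of the polynomials on $\Omega$ of degree at most $\nu$ in each variable. There are $\lesssim1$ basis functions, each of absolute value $\lesssim1$. Draw $N_0=\lfloor N/(\nu+1)^{p+1}\rfloor$ independent uniform indexes $i_1,\dots,i_{N_0}$ and set
\[
\hat\mu=\sum_\alpha\Big(\frac N{N_0}\sum_{k=1}^{N_0}\psi_\alpha(\g z_{i_k})\Big)\psi_\alpha .
\]
This takes at most $N+\Lambda^{O(1)}$ operations. For a box $B$ with center $\g c$, define
\[
\hat J_B(\g w)=J_{\g c}(\g w)-\int_\Omega g(\g c,\g w,\g z)\,\hat\mu(\g z)\,d\g z .
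\]

\begin{lemma}\label{lem:score}
It is likely that $|\hat J_B(\g w)-J(\g w)|\lesssim\sqrt N h^{3/2}$ for all powers of two $h\in[1/N,1]$, all cubes $B\subset W$ of side $h$ and all $\g w\in B$.
\end{lemma}
\begin{proof}
By \eqref{eq:gain}, Lemma~\ref{lem:dev} applies to the gains, as functions of $(\g c,\g w)$, with $b\lesssim h$ and $v\lesssim Nh^3$. Since $h\le\sqrt Nh^{3/2}$, it is likely that, uniformly,
\[
\Big|\sum_ig(\g c,\g w,\g z_i)-\int_\Omega g\mu\Big|\lesssim\sqrt Nh^{3/2}.
\]
Also, \eqref{eq:gain} and Lemma~\ref{lem:slab} give $\|g(\g c,\g w,\cdot)\|_2\lesssim h^{3/2}$. By \eqref{eq:frozen} and the Cauchy--Schwarz inequality, it remains to show that $\E\|\hat\mu-\mu\|_2^2\lesssim N$.

On $\Omega$, the density of $\g z_i$ is within $O(e^{-\Lambda^2/2})$ of a Gaussian density whose exponent is at most $5p\Lambda^2$ in absolute value. The Taylor expansion of the exponential to order $\lfloor\nu/2\rfloor$ approximates the latter to within $e^{-\Lambda}$. So $\mu$ is uniformly within 1 of the span of the $\psi_\alpha$. Its orthogonal projection on that span is $\E\hat\mu$, and thus $\|\E\hat\mu-\mu\|_2\lesssim1$.

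Each coefficient of $\hat\mu$ has variance $\lesssim N^2/N_0+N\lesssim N$. Here the first term comes from the sampling of indexes, and the second from the sum $\sum_i\psi_\alpha(\g z_i)$, each term of which is correlated with $O(1)$ others. Parseval's identity completes the proof.
\end{proof}

The score of $B$ is the number computed in the next lemma.

\begin{lemma}\label{lem:compute}
Given the coefficients of $\hat\mu$ and $J_{\g c}$, the minimum of $\hat J_B$ over $B$ can be computed to within $1/N$ in $\lesssim1$ operations.
\end{lemma}
\begin{proof}
The boundary hyperplanes of $\g c$ and $\g w$ cut $\Omega$ into $O(1)$ polytopes. Inside each, $g$ is a polynomial in $(\g w,\g z)$ of bounded degree. For a given $\g w$, it takes $O(1)$ arithmetic operations and sign tests to find these polytopes, triangulate them, and determine the orientation and the labels of each simplex. Run this procedure with $\g w$ symbolic, following every outcome of every test. This splits $B$ into $O(1)$ semialgebraic pieces of bounded complexity. On each piece, the vertices of the simplices are rational functions of $\g w$ of bounded degree, and the orientations and labels are constant.

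Map each simplex affinely to the standard simplex, expand $g\hat\mu$ and integrate its monomials. There are $O(1)$ variables and the degree is $\lesssim1$. So, in $\lesssim1$ operations, we express $\hat J_B$ on each piece as a rational function of degree $\lesssim1$. Whether $\hat J_B\le t$ somewhere in $B$ is then decided by listing sign patterns. Since $|\hat J_B|\lesssim N$, bisection on $t$ ends after $\lesssim1$ steps.
\end{proof}

\subsection{Isolation of near-minimizers}

We now show that the accuracy in Lemma~\ref{lem:score} is enough to discard almost all boxes.

\subsubsection{Near-minimizers react alike to the noise}

Suppose that the costs of two near-minimizers reacted differently to a slight resampling of the noise. Choosing the better of the two after resampling would then lower the expected optimum. But resampling does not change the distribution of the optimum, so this can only happen rarely.

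To quantify this, fix a step $r$. Let $\Delta_t^\pm(\g w)$ be the change in $J(\g w)$ when $s_t$ is replaced by $s_t\pm r$, and define
\[
\Gamma_r(\g w,\g w')=\Big(\sum_{t=1}^M\min_\pm\big(\Delta^\pm_t(\g w)-\Delta^\pm_t(\g w')\big)^2\Big)^{1/2}.
\]
Let $G_t(\g w)$ be the derivative of the cost at $\g w$ with respect to $s_t$, with the labels frozen. If no window containing $t$ is $Lr$-critical for $\g w$, then moving $s_t$ by $r$ changes no label, so that
\begin{equation}\label{eq:taylor}
|\Delta_t^\pm(\g w)\mp rG_t(\g w)|\lesssim r^2.
\end{equation}

\begin{lemma}\label{lem:iso}
It is likely that, for all powers of two $r\in[1/N,1]$ and all $\g w,\g w'\in W$,
\[
\Gamma_r(\g w,\g w')\lesssim\X(\g w)+\X(\g w')+\sqrt N r^{3/2}.
\]
\end{lemma}
\begin{proof}
Partition $\{1,\dots,M\}$ into $O(1)$ sets, none of which has two indexes in the same window. It suffices to bound the quantity $\Gamma$ obtained by restricting the sum to one such set $T$.

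Let $\pi_t$ be the density of $s_t$. Build a record $\tilde{\g s}$ by moving each entry $s_t$ with $t\in T$, independently, to $s_t\pm r$ with probability
\[
\alpha_t^\pm=\tfrac14\min\{1,\pi_t(s_t\pm r)/\pi_t(s_t)\}.
\]
This is a Metropolis step, so $\tilde{\g s}$ has the same distribution as $\g s$. An entry stays in place with probability at least $1/2$. It moves in the direction of $\bar s_t$ with probability at least $e^{-r^2/2}/4\ge1/8$. By the choice of $T$, the new cost is
\[
\tilde J(\g w)=J(\g w)+\sum_{t\in T}Y_t(\g w),\qquad Y_t(\g w)\in\{0,\Delta_t^+(\g w),\Delta_t^-(\g w)\},
\]
and the functions $Y_t$ are independent given $\g s$.

We first bound the conditional drift $H=\sup_{\g w\in W}|\sum_{t\in T}\varphi_t(\g w)|$, where
\[
\varphi_t(\g w)=\E[Y_t(\g w)\mid\g s]=\alpha_t^+\Delta_t^+(\g w)+\alpha_t^-\Delta_t^-(\g w).
\]
Updating a single entry preserves the distribution of $\g s$, so $\E\varphi_t(\g w)=0$. We always have $|\varphi_t|\lesssim r$. If $|\xi_t|\le\Lambda-r$, then $|\alpha_t^+-\alpha_t^-|\lesssim r$. If in addition no window containing $t$ is $Lr$-critical for $\g w$, then \eqref{eq:taylor} gives $|\varphi_t(\g w)|\lesssim r^2$. These two conditions fail with probability $\lesssim r$. Thus $\E\varphi_t^2\lesssim r^3$, and Lemma~\ref{lem:dev} gives
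\begin{equation}\label{eq:drift}
\E H\lesssim\sqrt Nr^{3/2}+r\lesssim\sqrt Nr^{3/2}.
\end{equation}

Next, fix $\g s$, $\g w$ and $\g w'$, and write $\tilde\E$ for the expectation over the moves. Let $X_t=Y_t(\g w)-Y_t(\g w')$ and let $X_t'$ be an independent copy. With probability at least $1/8$, one copy of the entry stays in place while the other moves. Hence $\tilde\E|X_t-X_t'|\ge\frac18\min_\pm|\Delta_t^\pm(\g w)-\Delta_t^\pm(\g w')|$. The triangle inequality, Khintchine's inequality for the symmetric variables $X_t-X_t'$, and Jensen's inequality give in turn
\[
\tilde\E|\tilde J(\g w)-\tilde J(\g w')|\ge\frac12\tilde\E\Big|\sum_{t\in T}(X_t-X_t')\Big|
\ge\frac14\tilde\E\Big(\sum_{t\in T}(X_t-X_t')^2\Big)^{1/2}\ge\frac{\Gamma(\g w,\g w')}{32}.
\]
Since $\min\{a,b\}=(a+b)/2-|a-b|/2$, it follows that
\[
\tilde\E\min_W\tilde J\le\frac{J(\g w)+J(\g w')}2+H-\frac{\Gamma(\g w,\g w')}{64}.
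\]
This holds for all pairs, so
\[
U:=\sup_{\g w,\g w'\in W}\Big(\frac{\Gamma(\g w,\g w')}{64}-\frac{J(\g w)+J(\g w')}2\Big)+\min_WJ\ \le\ H+\min_WJ-\tilde\E\min_W\tilde J .
\]
The last two terms have the same expectation, and thus $\E U\le\E H$. Taking for $\g w=\g w'$ a minimizer over $W$ shows that $U\ge0$. The claim follows from \eqref{eq:drift}, Markov's inequality and $\min_WJ\ge J^*$.
\end{proof}

\subsubsection{Distant near-minimizers react differently}

Two distant near-minimizers must disagree on many labels, and each disagreement makes the derivatives $G_t$ jump. The main point is to exclude that the jumps of overlapping windows cancel.

\begin{lemma}\label{lem:sep}
There is a number $\rho_0\gtrsim1$ for which the following is likely. Let $\g w,\g w'\in W$ and $\rho=\|\g w-\g w'\|$ satisfy
\[
\frac1{\rho_0N}\le\rho\le\rho_0,\qquad\X(\g w)+\X(\g w')\le\frac{N\rho^2}{8A}.
\]
Then $|G_t(\g w)-G_t(\g w')|\gtrsim1$ for $\gtrsim N\rho$ indexes $t$.
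\end{lemma}
\begin{proof}
We take $\rho_0\le1$. Call a point \emph{switched} if its labels under $\g w$ and $\g w'$ differ. By Lemma~\ref{lem:region},
\[
J_{\g w}(\g w)+J_{\g w}(\g w')-2J_{\g w}\big((\g w+\g w')/2\big)\ge N\rho^2/(4A).
\]
Since $J_{\g w}\ge J^*$ and $J_{\g w}(\g w)=J(\g w)$, we get
\[
\sum_ig(\g w,\g w',\g z_i)=J_{\g w}(\g w')-J(\g w')\ge\frac{N\rho^2}{4A}-\X(\g w)-\X(\g w')\ge\frac{N\rho^2}{8A}.
\]
Only switched points have a nonzero gain, and each gain is $\lesssim\rho$. So at least $aN\rho$ points are switched, for some $a\gtrsim1$ that does not depend on $\rho_0$.

For a point with labels $j$ under $\g w$ and $k$ under $\g w'$, let $\g v^i$ be the gradient of $\ell(\g w_j,\g z_i)-\ell(\g w_k,\g z_i)$ with respect to $\g s$. It is supported on $S_i$ and vanishes unless the point is switched. With $\g v=\sum_i\g v^i$, we have
\begin{equation}\label{eq:v}
|G_t(\g w)-G_t(\g w')-v_t|\lesssim\rho .
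\end{equation}

Below we count points at which certain events occur. We round $\rho$ up to a power of two in these events and apply Lemma~\ref{lem:dev} with parameter $\g w$, so that the counts are likely to hold uniformly.

Call a switched point \emph{terminal} if its window meets the window of no later switched point. For a switched point $i$, let $l\ge i$ be the last switched point whose window meets $S_i$. If $l$ is not terminal, there is a switched point $l'>l$ whose window meets $S_l$ but not $S_i$. The points $\g z_i$ and $\g z_{l'}$ are then both $L\rho$-critical for $\g w$. For each $i$ there are $O(1)$ candidates for $l'$, and disjoint windows are independent, so this has probability $\lesssim\rho^2$. It therefore occurs for $\lesssim N\rho^2+1\le2\rho_0N\rho$ points $i$. A window meets at most $(d+1)^2$ windows, so for $\rho_0$ small enough there are at least $aN\rho/(2(d+1)^2)$ terminal points.

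Let $l$ be terminal, with labels $j\ne k$, and suppose that $|v_t|\le\gamma$ for all $t\in S_l$. Write $f^\pm$ for $f_{jk}^\pm$ evaluated at $(\g w,\g z_l)$. On $S_l$,
\[
\g v=f^+\nabla f^-+f^-\nabla f^++\sum_{i<l}\g v^i .
\]
There are $O(1)$ possible labelings of the windows involved. For each, the right-hand side is an affine function of $\g s$. By Assumption~\ref{ass:causal}, its last sum does not depend on $y_l$ and vanishes at the index of $y_l$. Since $l$ is switched, one of the following two cases occurs.
\begin{itemize}
\item $|f^+|\le L\rho$. The entry of $\g v$ at the index of $y_l$ is $2f^-$, so $|f^-|\le\gamma$. Only $f^+$ depends on $y_l$. Integrating over $y_l$ first, these two inequalities hold together with probability $\lesssim\rho\gamma$.
\item $|f^-|\le L\rho$. For $\rho_0$ small enough, the proof of Lemma~\ref{lem:slab} shows that this requires $|\partial f^-/\partial s_t|\gtrsim1$ for some $t\in S_l$. The coefficient of $y_l$ in $v_t$ is $2\,\partial f^-/\partial s_t$. Integrating over $y_l$ first, $|f^-|\le L\rho$ and $|v_t|\le\gamma$ hold together with probability $\lesssim\rho\gamma$.
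\end{itemize}
Taking the union over the labelings, the number of such $l$ is $\lesssim N\rho\gamma+1\le(\gamma+\rho_0)N\rho$.

Choose $\gamma$, and then $\rho_0$, as sufficiently large negative powers of $\Lambda$. At least half of the terminal points then have an index $t$ in their window with $|v_t|>\gamma$, and the error in \eqref{eq:v} is at most $\gamma/2$. Each index lies in at most $d+1$ windows, which completes the proof.
\end{proof}

Together, the two lemmas give a growth property that requires nothing from the expected cost.

\begin{proposition}\label{prop:growth}
There is a number $\rho_1\gtrsim1$ for which it is likely that
\[
\X(\g w)+\X(\g w')\gtrsim\sqrt N\,\|\g w-\g w'\|^{3/2}
\]
for all $\g w,\g w'\in W$ with $1/(\rho_1N)\le\|\g w-\g w'\|\le\rho_1$.
\end{proposition}
\begin{proof}
Let $\rho=\|\g w-\g w'\|$. If $\X(\g w)+\X(\g w')>N\rho^2/(8A)$, the claim follows from $N\rho\ge1$. Otherwise, Lemma~\ref{lem:sep} provides $\gtrsim N\rho$ indexes with $|G_t(\g w)-G_t(\g w')|\gtrsim1$.

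Let $r$ be the power of two in $(\kappa\rho/2,\kappa\rho]$, with $\kappa\le1$ chosen below. Taking $\rho_1=\min\{\rho_0,\kappa/2\}$ ensures that $r\ge1/N$. By \eqref{eq:critical}, the expansion \eqref{eq:taylor} holds for both $\g w$ and $\g w'$ at all but $\lesssim Nr$ indexes. So, for $\kappa$ small enough, $\gtrsim N\rho$ terms of $\Gamma_r^2$ are $\gtrsim r^2$. Lemma~\ref{lem:iso} yields
\[
r\sqrt{N\rho}\le\Lambda^C\big(\X(\g w)+\X(\g w')+\sqrt\kappa\, r\sqrt{N\rho}\big),
\]
with $C$ independent of $\kappa$. Taking for $\kappa$ a negative power of $\Lambda$ with $\Lambda^C\sqrt\kappa\le1/2$ absorbs the last term, and then $r\gtrsim\rho$ gives the claim.
\end{proof}

\subsection{Convergence and complexity}

\begin{theorem}\label{thm:sw}
For all $n$ and $d$, there is a constant $c=c(n,d)$ such that, under Assumptions~\ref{ass:noise}--\ref{ass:causal} and given $\sigma$, $R$ and $\delta\in(0,1)$, a global minimizer over $\R^{nd}$ of
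\[
\sum_{i=1}^N\min_{1\le j\le n}(y_i-\g w_j^T\g x_i)^2
\]
can be computed with probability at least $1-\delta$ in
\begin{equation}\label{eq:time}
O(d^2N)+\Big(\frac{(R+2)\log(2N)}{\delta}\Big)^{c}
\end{equation}
operations. The probability is over the noise and the random indexes drawn by the algorithm.
\end{theorem}
\begin{proof}
For $C_0$ large enough, the event $\|\g\xi\|\le\Lambda$ and all the likely events above hold together with probability at least $1-\delta$. We show that Algorithm~\ref{alg} is then correct and runs within the bound \eqref{eq:time}. In other cases, it is stopped when it reaches this bound.

Let $\g w^*$ be a global minimizer. It lies in an initial box. At scale $h\ge1/N$, Lemmas~\ref{lem:score} and \ref{lem:compute} show that each score is within some $\eta_h\lesssim\sqrt Nh^{3/2}$ of $\min_BJ$. Hence a box that scores at least as well as a box containing $\g w^*$ must meet the set
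\[
W_h=\{\g w\in W:\X(\g w)\le2\eta_h\}.
\]
Cover $W$ by $\lesssim1$ cubes of side $\rho_1$. By Proposition~\ref{prop:growth}, the part of $W_h$ in each has diameter $\lesssim h+1/N\lesssim h$. So $W_h$ meets at most $K$ dyadic cubes of side $h$, for some $K\lesssim1$ independent of $h$. With this $K$, a box containing $\g w^*$ is kept at every scale.

The labeling produced by $\g w^*$ is therefore enumerated, and its least squares cost is at most $J^*$. The least squares cost of any labeling is at least the value of $J$ at the corresponding solution. Thus the output is a global minimizer.

It remains to count the operations. The algorithm examines $\lesssim1$ boxes in total, and by Lemma~\ref{lem:compute} their scores cost $\lesssim1$ operations once the functions $J_{\g c}$ are known. To obtain these, divide $\Omega$ into cells of side $b$, where $b\gtrsim1$ is chosen below. In one pass of $O(d^2N)$ operations, store for each cell the list of its points and their moments of order at most two.

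Given $\g c$, call a cell \emph{safe} if its center is not $2Lb$-critical for $\g c$. All the points of a safe cell have the same label, which is constant for $\|\g w-\g c\|\le b$. Their contribution to $J_{\g c}$ is read from the stored moments. The points of the other cells are $3Lb$-critical, so there are $\lesssim Nb$ of them by \eqref{eq:critical}, and they are handled one by one. Over all boxes this costs at most $\Lambda^C(b^{-p}+Nb)$, with $C$ independent of $b$. For $b=\Lambda^{-C}$, this is $N+\Lambda^{O(1)}$.

At the last scale, $h<2/N\le b$. Only the $Lh$-critical points can change label within a box. There are $\lesssim1$ of them, and they are found among the unsafe cells. Their labelings are listed from the sign patterns of their boundary functions in $\lesssim1$ operations. Each least squares problem is then obtained by modifying $\lesssim1$ terms of $J_{\g c}$. The total is $O(d^2N)+\Lambda^{O(1)}$, which has the form \eqref{eq:time}.
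\end{proof}

\begin{remark}
The time is linear in $N$ even for $R=N^{1/(3c)}$ and $\delta=N^{-1/(3c)}$. A polynomially small noise level is thus enough, with a polynomially small probability of failure.
\end{remark}

Measurement noise is not needed if the system itself is driven by Gaussian signals.

\begin{corollary}
Let $y_i=\g\theta_{q_i}^T\g x_i+\zeta_i$, with $\g x_i=[y_{i-1},\dots,y_{i-n_a},u_i,\dots,u_{i-n_b}]^T\in\R^d$. The true modes can be of any number, with $\|\g\theta_j\|\le\theta_{\max}$, and $(q_i)$ is any deterministic sequence. Assume that the inputs $u_i$, the noise terms $\zeta_i$ and the initial outputs are independent Gaussian variables of variance at least $\sigma_0^2>0$, and that all inputs and outputs have second moments at most $V^2$. Then the conclusion of Theorem~\ref{thm:sw} holds with $R=(1+d\theta_{\max})V/\sigma_0$ and a larger $c(n,d)$.
\end{corollary}
\begin{proof}
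Let $\g s$ collect the inputs and outputs. The vector of the independent variables is $\g T\g s$, where $\g T$ is the identity minus $d$ matrices, one per lag. Each of these has at most one nonzero entry per row and per column, so the operator norm of $\g T$ is at most $1+d\theta_{\max}$. Hence $\g s$ is Gaussian with covariance at least $\sigma^2\g I$, where $\sigma=\sigma_0/(1+d\theta_{\max})$.

It is thus distributed as $\bar{\g s}+\sigma\g\xi$, with $\bar{\g s}$ Gaussian and independent of $\g\xi$. With probability at least $1-\delta/2$, we have $\|\bar{\g s}\|\le V(1+\sqrt{2\ln(4M/\delta)})$. Apply Theorem~\ref{thm:sw} conditionally on $\bar{\g s}$, with $\delta/2$.
\end{proof}

\section{$k$-means clustering}
\label{sec:km}

We now take $p=d$ and $\ell(\g w_j,\g z)=\|\g z-\g w_j\|_2^2$ in \eqref{eq:J}.

\begin{theorem}
Let $\bar{\g z}_1,\dots,\bar{\g z}_N$ be arbitrary points of $[-R\sigma,R\sigma]^d$, and add independent $\mathcal N(\g0,\sigma^2\g I)$ noise to each. Given $\sigma$, $R$ and $\delta$, an optimal $k$-means solution with $k=n$ centers for the perturbed points can be computed with probability at least $1-\delta$ within a bound of the form \eqref{eq:time}.
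\end{theorem}
\begin{proof}
Assumption~\ref{ass:noise} holds with disjoint windows. The loss is again a polynomial of bounded degree and a convex quadratic function of $\g w_j$. Its particular form was used in three places in Sect.~\ref{sec:sw}.

First, the boundary functions become $f_{jk}=\|\g z-\g w_j\|_2^2-\|\g z-\g w_k\|_2^2$. They determine the labels and are affine in $\g z$, with coefficients polynomial in $\g w$ and norm at least $2/A$ on $W$. So \eqref{eq:critical}, \eqref{eq:gain} and Lemmas~\ref{lem:score}--\ref{lem:iso} are unchanged.

Second, in Lemma~\ref{lem:region}, the Hessian block of a class $I$ is $2|I|\g I$. Splitting the center $\g\theta$ of the largest class along the first axis lowers the cost by $(\sum_{i\in I}|z_{i,1}-\theta_1|)^2/|I|$, which is $\gtrsim N$ by Lemma~\ref{lem:slab}. The rest of that proof applies as written.

Third, the proof of Lemma~\ref{lem:sep} is unchanged up to \eqref{eq:v}, and no cancellation can occur afterwards since the windows are disjoint. On the window of a point switched from $j$ to $k$, we have $\g v=2(\g w_k-\g w_j)$, which has an entry of absolute value at least $2/A$.

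Proposition~\ref{prop:growth} and the proof of Theorem~\ref{thm:sw} use only these statements.
\end{proof}

\section{Comparison with branch-and-bound}
\label{sec:bb}

We finally show that Theorem~\ref{thm:sw} cannot be obtained by a finer analysis of the algorithm of \cite{Lauer18}. Its tightest lower bound on a box \cite[Lemma~4]{Lauer18} can be written as
\[
\underline J(B)=\sum_{i\in I_0(B)}\min_{\g w\in B}\ell_i(\g w)+\min_{\g w\in B}\sum_{i\notin I_0(B)}\ell_i(\g w),
\]
where $\ell_i(\g w)=\min_j(y_i-\g w_j^T\g x_i)^2$ and $I_0(B)$ is the set of points whose label is not constant on $B$. When that algorithm stops with relative tolerance $TOL$, its discarded and active boxes all satisfy $\underline J(B)\ge(1-TOL)J^*$. For $n=2$, they cover the part of the initial box where $w_{1,1}\le w_{2,1}$. The argument below is an instance of the cluster effect in global optimization \cite{DK}.

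\begin{proposition}
Fix $n=2$, $d\ge2$ and $\beta\in(0,1/4)$, and let the pairs $(\g x_i,y_i)$ be independent standard Gaussian vectors. If the initial box contains $[-1,1]^{2d}$ and $TOL\le N^{-1/2}$, then, with probability tending to one, the algorithm of \cite{Lauer18} generates at least $N^{(d-1)/4-\beta}$ boxes.
\end{proposition}
\begin{proof}
Take $R=0$ and $\delta=1/\log N$, so that $\lesssim$ hides powers of $\log N$. The conditioning of Sect.~\ref{sec:general} changes the expectations of the sums below by $o(1)$.

The loss of a point is $(|a|-|b|)^2$, where $a=y-(\g w_1+\g w_2)^T\g x/2$ and $b=(\g w_1-\g w_2)^T\g x/2$. Let $t$ be the squared correlation of $a$ and $b$, with $t=0$ if $b=0$. By Mehler's formula, $(\E|ab|)^2=F(t)\,\E a^2\,\E b^2$, where $F$ is a power series with nonnegative coefficients, $F(0)=4/\pi^2$ and $F(1)=1$. Since $F$ is convex,
\[
\E(|a|-|b|)^2\ge(1-F(t))\,\E a^2\ge(1-4/\pi^2)(1-t)\,\E a^2\ge1-4/\pi^2 .
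\]
The last step uses that $(1-t)\E a^2$, the variance of $a$ given $b$, is at least the variance of $y$. Equality holds throughout when $\g w_1=-\g w_2=2\g u/\pi$ with $\|\g u\|_2=1$.

Let $P$ be the set of these minimizers for which all entries of $\g u$ are at most $-1/(2\sqrt d)$. It is a fixed $(d-1)$-dimensional patch, contained in $W$ for large $N$, that the final boxes must cover. Lemma~\ref{lem:dev} gives $\sup_W|J-\E J|\lesssim\sqrt N$, and $W$ contains a global minimizer. So it is likely that $\X\lesssim\sqrt N$ on $P$.

Let $h=N^{-1/4+\beta/d}$. Take $\g w\in P$, and let $\g w'$ be obtained by adding $\pm h$ to one entry of one $\g w_j$. Set $\varphi_i=\ell_i(\g w)-\ell_i(\g w')$ if $q(\g w,\g z_i)\ne j$, and $\varphi_i=0$ otherwise. Then $\varphi_i\ge0$, and $\varphi_i>0$ only for switched points.

Below, $c_1,c_2>0$ depend only on $d$. On $P$, the angle between $\g w_1-\g w_2$ and each coordinate axis is bounded away from zero. So, with probability at least $c_1$, we have $\|\g x_i\|\le1$, the two predictions differ by at least $c_1$, and the prediction of mode $j$ moves toward the other by at least $c_1h$. The midpoint of the predictions under $\g w$ is 0. If $y_i$ lies within $c_1h/4$ of it, on the side of the other mode, then $\varphi_i\ge c_1^2h/4$ for large $N$. Thus $\E\varphi_i\ge2c_2h^2$. By Lemma~\ref{lem:dev}, it is likely that $\sum_i\varphi_i\ge c_2Nh^2$ for all such $\g w$ and $\g w'$.

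A box that contains $\g w\in P$ and has a side of length at least $2h$ also contains such a $\g w'$. For large $N$, it satisfies
\[
\underline J(B)\le J(\g w)-\sum_i\varphi_i\le J^*+\X(\g w)-c_2N^{1/2+2\beta/d}<(1-TOL)J^*,
\]
since $\X(\g w)$ and $TOL\cdot J^*$ are both $\lesssim\sqrt N$. So $P$ is covered by boxes with all sides less than $2h$. Their number is at least a constant times $h^{-(d-1)}$, which exceeds $N^{(d-1)/4-\beta}$ for large $N$.
\end{proof}

\section{Conclusions}
\label{sec:end}

The paper showed that, on data containing Gaussian noise and for fixed $n$ and $d$, the exact solution of a switching regression or $k$-means problem costs asymptotically no more than a linear least squares fit, up to an absolute constant. This answers the question on average complexity raised in \cite{Lauer18} as far as the dependence on $N$ of \emph{finding} the optimal switching model is concerned. The result is theoretical: the exponent $c(n,d)$ is large, and no attempt was made to reduce it.

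The cost of \emph{certifying} the optimum remains open. Algorithm~\ref{alg} can fail without warning, with probability at most $\delta$, while the lower bound of Sect.~\ref{sec:bb} concerns only one family of certificates. The proof also uses the presence of noise in the regressors, and the fact that the labels are separated by hyperplanes. It therefore leaves open the cases of deterministic regressors and of switching models with several outputs.

\end{document}
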